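# A Simpler Proof of Jain's Theorem on Strong Monotonic and Set-Driven Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Answering a question of Kinber and Stephan, Jain proved that every strong monotonically identifiable class of languages has a set-driven learner, but need not have a total one. We give a simpler, self-contained proof of both statements. The set-driven learner examines a single conjecture of the given machine. It adopts the conjecture if it finds that the conjecture covers the data, and it conjectures the data themselves if it finds a mind change. For the separation, the strong monotonic learner is given by one formula.

## 1 Introduction

In Gold's model of learning [Gol67], a machine reads a listing of the elements of a language and conjectures a grammar after each entry. It succeeds if, on every listing, its conjectures settle on one grammar for the language.

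Two restrictions on such machines concern us. A *strong monotonic* machine [Jan90] never withdraws an element from its conjectured language. A *set-driven* machine [OSW82] pays attention only to the set of elements it has read.

Kinber and Stephan [KS95] asked whether a machine of the first kind can always be replaced by one of the second kind. Jain [Jai97] showed that it cannot if the set-driven machine must be total, and that it can otherwise. Kötzing and Schirneck [KS16] and Doskoč and Kötzing [DK20] later obtained related separations. In particular, [DK20, Theorem 6] gives the negative answer with a strong monotonic learner that depends only on the content and length of its input. We know of no proof of the positive answer other than Jain's.

The main simplification here is in the positive answer. Jain's learner searches for a sequence whose predecessors have all been refuted as stabilizing sequences, and whose conjecture enumerates the data within some time $t$ while surviving all extensions of length at most $t$. It then outputs a grammar for a closure of that sequence under the conjectures of the given machine. Our observation is that, once one suitably chosen sequence is refuted, there is no need to look for another: *the learner can conjecture the data*. On a finite language this is eventually correct, and on an infinite language it eventually stops happening. The search through refuted sequences, the timing condition, and the closure with its lemma all disappear.

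The sequence we choose is the usual approximation to the least stabilizing sequence [BB75, SR84, Ful90], which gives set-driven learners for classes of infinite languages (see [OSW86]). Falling back on the data is also a familiar device in set-driven learning; see Lange and Zeugmann [LZ96] for indexed families. What we add is the way of choosing between the two conjectures.

For the negative answer we keep Jain's diagonal argument, and simplify the class and its learner. A class in four parts and a learner with five clauses are each replaced by one formula. The learner adds finitely many data to a fixed conjecture, a standard form of patching, and its strong monotonicity can be read off the formula. No recursion theorem is used.

Section 2 gives the definitions and proves the two standard facts we need. Section 3 proves the theorems.

## 2 Preliminaries

Our recursion-theoretic notation follows [Rog67]. We write $N$ for the natural numbers, $\mathrm{card}(S)$ for the size of $S$, and $\langle\cdot,\cdot\rangle$ for a computable bijection from $N\times N$ to $N$. The $e$-th recursively enumerable (r.e.) set is $W_e$, and $e$ is a *grammar* for it. A *language* is an r.e. set.

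The letters $\sigma,\tau,\gamma$ denote finite sequences with entries in $N\cup\{\#\}$, where $\#$ is a pause. A *text* $T$ is an infinite such sequence, and $T[n]$ consists of its first $n$ entries. The *content* of a sequence or text is the set of numbers occurring in it. A text is *for* $L$ if its content is $L$, and $\sigma$ is *over* $L$ if $\mathrm{content}(\sigma)\subseteq L$. We write $\sigma\subseteq\tau$, and call $\tau$ an *extension* of $\sigma$, if $\tau$ begins with $\sigma$. We fix a computable listing of all finite sequences, to which the words "first" and "earlier" refer.

A *machine* is a partial computable map from finite sequences to grammars.

**Definition 1** [Gol67] $\mathbf M$ *identifies* $L$ if for every text $T$ for $L$ there is a grammar $e$ for $L$ such that $\mathbf M(T[n])=e$ for all but finitely many $n$. It identifies a class if it identifies every member.

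As in [Jai97], $\mathbf M(T[n])$ may be undefined for finitely many $n$.

**Definition 2** [BB75, Ful90] A sequence $\tau$ over $L$ is *stabilizing* for $\mathbf M$ on $L$ if $\mathbf M(\gamma)=\mathbf M(\tau)$ for every extension $\gamma$ of $\tau$ over $L$.

**Lemma 3** [BB75] *Let $\mathbf M$ be total and identify $L$. Then $\mathbf M$ has a stabilizing sequence on $L$, and $W_{\mathbf M(\tau)}=L$ for every such sequence $\tau$.*

PROOF. Fix a text $T$ for $L$. If no sequence is stabilizing, every sequence over $L$ has an extension over $L$ with a different conjecture. Alternately pass to such an extension and append the next entry of $T$. This builds a text for $L$ on which $\mathbf M$ changes its mind infinitely often, a contradiction. If $\tau$ is stabilizing, then $\mathbf M$ converges to $\mathbf M(\tau)$ on $\tau$ followed by $T$, so $W_{\mathbf M(\tau)}=L$. ∎

**Definition 4** [Jan90] $\mathbf M$ is *strong monotonic* if $W_{\mathbf M(\sigma)}\subseteq W_{\mathbf M(\tau)}$ whenever $\sigma\subseteq\tau$ and both conjectures are defined. **SMON** is the collection of classes identified by such machines.

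A strong monotonic $\mathbf M$ can be made total. On input $\sigma$, output $\mathbf M(\tau)$ for the longest $\tau\subseteq\sigma$ on which $\mathbf M$ halts within $|\sigma|$ steps, or a grammar for $\emptyset$ if there is none. Along a text, $\tau$ never gets shorter, and it eventually reaches or passes each initial segment on which $\mathbf M$ halts. So strong monotonicity and limits are preserved.

**Definition 5** [OSW82] $\mathbf M$ is *set-driven* if, on any two sequences with the same content, it gives the same output or is undefined on both.

**Definition 6** [Jai97] **SDNT** is the collection of classes identified by set-driven machines. **SDT** is the collection of classes identified by total set-driven machines.

On a text for a finite language $L$, almost all initial segments have content $L$. Hence a set-driven machine identifies a finite $L$ exactly when its output on content $L$ is a grammar for $L$.

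## 3 Results

### 3.1 Total set-driven machines

**Theorem 7** [Jai97] $\mathbf{SMON}-\mathbf{SDT}\neq\emptyset$.

PROOF. List all machines effectively as $\mathbf M_0,\mathbf M_1,\ldots$. Let $T_i$ be the text $\langle i,0\rangle,\langle i,1\rangle,\ldots$, and let $C_i$ be its content. Call $\langle i,x\rangle$ *noticed* if $\mathbf M_i(T_i[x])$ and $\mathbf M_i(T_i[x+1])$ are defined and different, and *ignored* if they are defined and equal. Let $B$ be the set of all ignored pairs, and let

$$A_i=\{\langle i,x\rangle \mid \langle i,0\rangle,\ldots,\langle i,x\rangle \text{ are all noticed}\}.$$

The sets $A_i$ are uniformly r.e., and $B$ is r.e. and disjoint from them. Put

$$\mathcal L=\{A_i\cup F \mid i\in N,\ F \text{ a finite subset of } B\cap C_i\}.$$

**Claim 8** $\mathcal L\notin\mathbf{SDT}$.

PROOF. Suppose that a total set-driven $\mathbf M_i$ identifies $\mathcal L$. If every element of $C_i$ were noticed, then $T_i$ would be a text for $A_i\in\mathcal L$ on which $\mathbf M_i$ diverges. So there is a least $m$ such that $\langle i,m\rangle$ is not noticed. By totality it is ignored. Thus $\mathbf M_i$ gives the same grammar on $T_i[m]$ and $T_i[m+1]$. But their contents, $A_i$ and $A_i\cup\{\langle i,m\rangle\}$, are distinct finite members of $\mathcal L$, a contradiction. □

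**Claim 9** $\mathcal L\in\mathbf{SMON}$.

PROOF. Let $I_\sigma$ be the set of first coordinates of the elements of $\mathrm{content}(\sigma)$. Let $F_\sigma$ be the set of elements of $\mathrm{content}(\sigma)$ that appear within $|\sigma|$ steps of a fixed enumeration of $B$. On input $\sigma$, let $\mathbf M$ output a grammar, computed from these two finite sets alone, for

$$F_\sigma\cup\bigcup_{j\in I_\sigma}A_j .$$

Both finite sets can only grow when $\sigma$ is extended, so $\mathbf M$ is strong monotonic. On a text for $L=A_i\cup F\in\mathcal L$, the set $F_\sigma$ settles on $L\cap B=F$. The set $I_\sigma$ settles on $\{i\}$, or stays empty if $L=\emptyset$. In either case $\mathbf M$ converges to a grammar for $L$. □

Hence $\mathcal L\in\mathbf{SMON}-\mathbf{SDT}$. ∎

*Remark.* Jain notes that the theorem also holds if the set-driven machine need only be defined on sequences over the languages it identifies. To obtain this, let $\mathbf M$ output a fixed grammar for $N$ whenever $\mathrm{card}(I_\sigma)\ge2$. It remains strong monotonic and now identifies $\mathcal L\cup\{N\}$. A machine defined on all sequences over $N$ is total, so Claim 8 applies. Since $\mathbf M(\sigma)$ depends only on $\mathrm{content}(\sigma)$ and $|\sigma|$, this also proves [DK20, Theorem 6].

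### 3.2 Partial set-driven machines

**Theorem 10** [Jai97] $\mathbf{SMON}\subseteq\mathbf{SDNT}$.

PROOF. Let $\mathbf M$ be strong monotonic. By Section 2 we may take it to be total. Define $\mathbf M'$ as follows.

Begin $\mathbf M'(\sigma)$, where $S=\mathrm{content}(\sigma)$

1. Let $\tau$ be the first sequence over $S$ such that $\mathbf M(\gamma)=\mathbf M(\tau)$ for all extensions $\gamma$ of $\tau$ over $S$ with $|\gamma|\le\mathrm{card}(S)$.
2. Run the following two searches in alternate steps until one succeeds.
   - (a) Wait for all of $S$ to be enumerated into $W_{\mathbf M(\tau)}$. On success, output $\mathbf M(\tau)$.
   - (b) Look for an extension $\gamma$ of $\tau$ over $S$, of any length, with $\mathbf M(\gamma)\ne\mathbf M(\tau)$. On success, output a grammar for $S$, computed from $S$.

End $\mathbf M'(\sigma)$

Step 1 halts, because each test is finite and the sequence of $\mathrm{card}(S)$ pauses passes it. The whole computation depends only on $S$, so $\mathbf M'$ is set-driven. Let $\mathbf M$ identify $L$. We show that $\mathbf M'$ does too.

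*Case 1: $L$ is finite.* Consider the computation with $S=L$. If search (b) can never succeed, then $\tau$ is stabilizing on $L$, and (a) succeeds by Lemma 3. So the computation halts. An output from (b) is a grammar for $L$. An output from (a) satisfies $L\subseteq W_{\mathbf M(\tau)}$. Strong monotonicity gives the reverse inclusion, since $\tau$ begins a text for $L$, on which $\mathbf M$ later conjectures $L$.

*Case 2: $L$ is infinite.* By Lemma 3 there is a first stabilizing sequence $\tau^*$ for $\mathbf M$ on $L$. For each of the finitely many earlier sequences over $L$, fix an extension over $L$ with a different conjecture. On any text for $L$, from some point on, $\tau^*$ and all these extensions are over $S$ and have length at most $\mathrm{card}(S)$. From then on step 1 selects $\tau^*$. Search (b) cannot succeed, since $S\subseteq L$. Search (a) does succeed, since $W_{\mathbf M(\tau^*)}=L$. So $\mathbf M'$ converges to the grammar $\mathbf M(\tau^*)$ for $L$. ∎

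*Remark.* Strong monotonicity of the total machine $\mathbf M$ was used only in the last sentence of Case 1. The same $\mathbf M'$ therefore works for a total *conservative* machine [Ang80], that is, one that keeps its conjecture as long as the conjecture covers the data. Indeed, if $L\subseteq W_{\mathbf M(\tau)}$, such a machine keeps $\mathbf M(\tau)$ forever on a text for $L$ beginning with $\tau$, so $W_{\mathbf M(\tau)}=L$.

## 4 Conclusion

We have proved both parts of Jain's answer to the question of Kinber and Stephan directly from the definitions. A strong monotonic learner defeats a total set-driven machine by recording the data which that machine ignores. A partial set-driven learner simulates a strong monotonic one by waiting until a single conjecture either covers the data or proves unstable. This wait is the only place where it can diverge, and Theorem 7 shows that divergence cannot in general be avoided.
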